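# A Necessary and Sufficient Condition for the Power-Law Overfitting Asymptotics of Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For a kernel with eigenvalues $\lambda_i\sim Ci^{-\alpha}$, the eigenlearning equations predict that the test error of kernel ridge regression on pure noise rises from $1$ to $\alpha$ times the noise variance as the ridge falls through the scale $n^{1-\alpha}$. Kim computed this transition under the Gaussian design assumption and expected it to hold more widely. We determine for which kernels it holds.

With no assumption on the eigenfunctions, we prove that the effective regularization follows the prediction throughout the transition if and only if the spectral projection kernels have an asymptotically constant diagonal and satisfy a Lindeberg condition off the diagonal. The same criterion is necessary and sufficient for the noise overfitting coefficient at a random test point. A moment bound gives convergence of the expected test error. A quantitative form of the criterion extends the asymptotics to every ridge, including zero.

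For stationary kernels on a torus, the criterion says that the first $m$ frequencies have additive energy $o(m^3)$. For example, interpolation with the kernel $\sum_j j^{-\alpha}\cos 2\pi j^2(x-y)$ has limiting test error exactly $\alpha$ times the noise variance, for every $\alpha>1$.

## 1 Introduction

### 1.1 Motivation and Background

The eigenlearning equations [14] estimate the risk of kernel ridge regression (KRR) from the kernel eigenvalues. They involve an effective regularization $\kappa$ and a noise overfitting coefficient $\mathcal E_0$. Kim [8, Theorems 4.1 and 4.2] found the asymptotics of both for $\lambda_i=Ci^{-\alpha}$ and ridge $\delta=n^{-a}$. In the terminology of [12], the outcome is:

- for $a<\alpha-1$, overfitting is **benign**, with $\mathcal E_0\to1$;
- for $a=\alpha-1$, it is **tempered**, with a limit in $(1,\alpha)$;
- for $a>\alpha-1$, it is **tempered**, with $\mathcal E_0\to\alpha$.

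These theorems concern the estimate. They are transferred to the actual predictor by treating the eigenfunctions as independent Gaussian variables. The eigenfunctions of most kernels are strongly dependent, and Sections 2.5 and 7.4 of [8] leave open how far the conclusions extend.

### 1.2 Main Contributions

All our results concern the actual predictor.

1. **An exact criterion.** Theorem 3.1 characterizes the eigenfunction systems for which the predicted transition occurs. The criterion involves only one and two input points. It requires no independence, boundedness or higher moments.
2. **Expected test error.** Under an additional moment bound, Theorem 3.2 proves the predicted limit of the expected test error for strong and critical regularization.
3. **All three regimes.** Under a polynomial form of the criterion, Theorem 3.3 proves both theorems of [8], in probability, for every ridge $\delta\ge0$. Gaussian design is a special case.
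4. **Explicit kernels.** For stationary kernels the criterion reduces to counting solutions of $k_1+k_2=k_3+k_4$ among the frequencies (Corollary 4.1).

### 1.3 Relation to Prior Work

The risk estimate goes back to Sollich [15], and we use the form in [14]. Its ridgeless value $\alpha$ was computed in [12], and [18] studies it for general spectra.

The closest rigorous results give sufficient conditions. Cheng and Montanari [6] justify the estimate, including for regularly varying spectra, when the features have independent sub-Gaussian coordinates or satisfy convex concentration. Cheng [5] treats other spectral filters. Misiakiewicz and Saeed [13] assume that quadratic forms in the leading eigenfunctions concentrate and that the rest of the kernel matrix is nearly scalar. Barzilai and Shamir [2] allow very general eigenfunctions but obtain bounds rather than limits. Unlike [6, 13], we give no error rates. On the other hand, our condition is necessary as well as sufficient, and it covers kernels whose quadratic forms do not concentrate (Section 4).

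In random matrix theory, concentration of quadratic forms is the standard sufficient condition for the Marchenko–Pastur law [1]. Yaskov [17] characterized that law for isotropic vectors through quadratic forms in the *random sample resolvent*. The equivalence (ii)⇔(iii) in Theorem 3.1 is an analogue of his result. Incoherence is also known to yield universal spectra for random subsets of certain frames [9, 11]. To our knowledge, the equivalence with the deterministic condition (i) is new. The idea of differentiating in both the sample size and the ridge appears heuristically in [15].

### 1.4 Organization of the Paper

Section 2 defines the quantities and conditions, and Section 3 states the main theorems. Section 4 treats stationary kernels, and Section 5 discusses the effective dimension. Sections 6 and 7 give open problems and conclusions. The appendices contain the full proofs of the main theorems.

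## 2 Preliminaries

### 2.1 Notation and Basic Setup

Let $(\mathcal X,\mu)$ be a probability space and $(\phi_i)_{i\ge1}$ any real orthonormal sequence in $L^2(\mu)$. Throughout,

$$\lambda_1\ge\lambda_2\ge\dots>0,\qquad \lambda_i\sim Ci^{-\alpha},\qquad \alpha>1 .$$

Put $\Phi(x)=(\sqrt{\lambda_i}\phi_i(x))_i$, which lies in $\ell^2$ almost everywhere, and $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. The training inputs $x_1,\dots,x_n$ and the test input $x$ are independent with law $\mu$. Integrals over inputs are taken against $\mu$.

For operators, $\|\cdot\|_p$ is the Schatten norm and $\|\cdot\|$ is the operator norm. The symbol $\lesssim$ hides constants that may depend on the kernel and on fixed parameters.

### 2.2 Kernel Ridge Regression

Let $\mathbf K=\mathbf K_n=(K(x_i,x_j))_{i,j\le n}$ and $\mathbf k_x=(K(x,x_j))_{j\le n}$. The predictor is $\hat f(x)=w(x)^\top\mathbf y$, where $w(x)=(\mathbf K+\delta)^{-1}\mathbf k_x$. The labels are independent centered noise, normalized to variance one. Define

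$$e_n(x)=1+|w(x)|^2,\qquad \hat{\mathcal E}_n=\int e_n(x),\qquad \hat\kappa_n=\frac1{\operatorname{tr}(\mathbf K+\delta)^{-1}} .$$

Given the inputs, $e_n(x)$ is the mean squared error against a fresh label at $x$. Thus $\hat{\mathcal E}_n$ is the true noise overfitting coefficient.

The quantity $\hat\kappa_n$ is the empirical effective regularization [7]. The true learnabilities of the eigenmodes sum to $\operatorname{tr}\mathbf K(\mathbf K+\delta)^{-1}=n-\delta/\hat\kappa_n$, in parallel with (2.1) below. We also use the predictive variance

$$s_n(x)=\delta+K(x,x)-\mathbf k_x^\top(\mathbf K+\delta)^{-1}\mathbf k_x .$$

### 2.3 The Eigenlearning Prediction

The predicted quantities are defined by

$$n=\sum_i\mathcal L_i+\frac\delta\kappa,\qquad \mathcal L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad \mathcal E_0=\frac n{n-\sum_i\mathcal L_i^2}. \tag{2.1}$$

We always write the ridge as $\delta=\tau Cn^{1-\alpha}$. Let $A=\pi/(\alpha\sin(\pi/\alpha))$, and define $\theta=\theta(\tau)\in(0,1)$ and $\mathcal E_*(\tau)$ by

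$$1-\theta=A(\theta/\tau)^{1/\alpha},\qquad \mathcal E_*(\tau)=\frac{\alpha}{1+(\alpha-1)\theta}. \tag{2.2}$$

Extend these by $\theta(0)=0$ and $\theta(\infty)=1$.

As $\kappa\to0$, Riemann sums give $\sum\mathcal L_i\sim A(C/\kappa)^{1/\alpha}$ and $\sum\mathcal L_i^2\sim(1-1/\alpha)\sum\mathcal L_i$. Hence, whenever $\tau_n\to\tau\in[0,\infty]$,

$$\frac{\delta}{n\kappa}\to\theta(\tau),\qquad \mathcal E_0\to\mathcal E_*(\tau), \tag{2.3}$$

and $\kappa\sim CA^\alpha n^{-\alpha}$ if $\tau=0$. This is the computation of [8]. Its strong, critical and weak regimes correspond to $\tau=\infty$, $\tau=1/C$ and $\tau=0$.

### 2.4 Two Conditions on the Eigenfunctions

Consider the normalized projection kernel

$$W_N(x,y)=\frac1N\sum_{i\le N}\phi_i(x)\phi_i(y).$$

Orthonormality gives $\int W_N(x,x)=1$ and $N\iint W_N^2=1$. Our conditions describe how these two masses are distributed as $N\to\infty$.

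- **(F) Flat diagonal:** $\int|W_N(x,x)-1|\to0$.
- **(L) Lindeberg condition:** $N\iint W_N^2\,\mathbf 1\{|W_N|>\varepsilon\}\to0$ for every $\varepsilon>0$.

## 3 Asymptotic Analysis without Gaussian Design

### The criterion

**Theorem 3.1 (Characterization).** The following are equivalent.

(i) Conditions (F) and (L) hold.

(ii) For every $\tau\in(0,\infty)$, $\hat\kappa_n/\kappa\to1$ in probability.

(iii) For every $\tau\in(0,\infty)$, $s_n(x)/(n\kappa)\to1$ in probability.

(iv) For every $\tau\in(0,\infty)$, $e_n(x)\to\mathcal E_*(\tau)$ in probability.

*Proof idea.* Exact identities for adding a training point link (ii), (iii) and (iv) (Appendix B). If $s_n(x)$ concentrates, no single weight $w_j(x)$ can be large. For large $\tau$ the weights approximate a smoothed projection kernel, and this gives (i) (Appendix C). Conversely, under (i) three resolvent errors satisfy a system of inequalities that contracts for large $\tau$. Analytic continuation then reaches every $\tau>0$ (Appendix D).

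### Expected test error

**Theorem 3.2 (Strong and critical regularization).** Assume (F), (L) and

$$\sup_N\int W_N(x,x)^q<\infty\quad\text{for some even integer }q>4\alpha-2. \tag{M}$$

Then, for every $\tau_0>0$,

$$\mathbb E\sup_{\tau\ge\tau_0}|e_n(x)-\mathcal E_*(\tau)|\to0 .$$

In particular, $\mathbb E|\hat{\mathcal E}_n-\mathcal E_0|\to0$ for $\delta=n^{-a}$ with $a\le\alpha-1$.

*Proof idea.* A Hilbert–Schmidt bound on the posterior covariance makes $e_n(x)$ uniformly integrable (Appendix E).

### Weak regularization and interpolation

**Theorem 3.3 (Every ridge).** Suppose that

$$\int|W_N(x,x)-1|^q+\iint|W_N(x,y)|^q=O(N^{-\beta}) \tag{H}$$

for an even integer $q>4\alpha-2$ and some $\beta>\max\{1,\frac{4\alpha-4}{2\alpha-1}\}$. Then $\mathbf K$ is invertible with probability tending to one. Moreover, for every sequence $\delta_n\ge0$,

$$\hat\kappa_n/\kappa\to1\quad\text{and}\quad\hat{\mathcal E}_n-\mathcal E_0\to0\qquad\text{in probability.}$$

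In particular, $\hat{\mathcal E}_n\to\alpha$ in probability if $\delta=0$, or if $\delta=n^{-a}$ with $a>\alpha-1$.

*Proof idea.* We use $W_N$ with $N\gg n$ to count the small eigenvalues of $\mathbf K$. The count allows the limits $n\to\infty$ and $\tau\to0$ to be exchanged (Appendix F).

### Discussion

The value $\beta=2$ is admissible for every $\alpha$. Independent centered eigenfunctions with bounded moments of order $2q$ satisfy (H) with $\beta=q/2$, by the scalar Rosenthal inequality. All three theorems therefore apply to Gaussian design.

Condition (M) also holds for all uniformly bounded eigenfunctions. Among kernels satisfying (M), the two conclusions $\hat\kappa_n/\kappa\to1$ and $\mathbb E\hat{\mathcal E}_n-\mathcal E_0\to0$ hold together for all $\tau\in(0,\infty)$ exactly when (F) and (L) hold.

## 4 Stationary Kernels and Additive Energy

Let $\mu$ be the uniform measure on $(\mathbb R/\mathbb Z)^d$. Let $k_1,k_2,\ldots\in\mathbb Z^d\setminus\{0\}$ be distinct up to sign, and set

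$$K(x,y)=\sum_{j\ge1}j^{-\alpha}\cos\big(2\pi k_j\cdot(x-y)\big). \tag{4.1}$$

The eigenvalues are $j^{-\alpha}/2$, each with multiplicity two, whatever the frequencies are. Put $\Gamma_m=\{\pm k_1,\dots,\pm k_m\}$ and

$$\mathrm{En}(m)=\#\{(u_1,u_2,u_3,u_4)\in\Gamma_m^4:u_1+u_2=u_3+u_4\}.$$

**Corollary 4.1.** For the kernel (4.1), statements (i)–(iv) hold if and only if $\mathrm{En}(m)=o(m^3)$. In that case Theorem 3.2 applies. If $\mathrm{En}(m)=O(m^\gamma)$ with $\gamma<\min\{3,\frac{4\alpha}{2\alpha-1}\}$, then Theorem 3.3 applies too.

*Proof.* In the sine and cosine basis, $|W_N|\le2$ and $|W_N(x,x)-1|\le1/N$. This gives (F) and (M). Also,

$$\varepsilon^2N\iint W_N^2\mathbf 1_{|W_N|>\varepsilon}\le N\iint W_N^4\le\varepsilon^2+4N\iint W_N^2\mathbf 1_{|W_N|>\varepsilon},$$

so (L) is equivalent to $N\iint W_N^4\to0$. For $N=2m$ we have $\iint(NW_N)^4=\mathrm{En}(m)$, and increasing $N$ by one changes $NW_N$ by at most $2$. This proves the equivalence. Finally, $\iint W_N^q\lesssim\iint W_N^4$ for even $q\ge4$, which gives (H) with $\beta=4-\gamma$. ∎

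The following examples on the circle all have the same spectrum.

- **Consecutive frequencies, $k_j=j$.** Here $\mathrm{En}(m)\asymp m^3$, so (i)–(iv) fail.
- **Squares, $k_j=j^2$.** By the divisor bound, a nonzero integer has at most $m^{o(1)}$ representations as a sum of two elements of $\Gamma_m$. Thus $\mathrm{En}(m)\le m^{2+o(1)}$, and all three theorems apply for every $\alpha>1$.
- **Primes.** Let $z\sim m\log m$ be the $m$-th prime. The classical upper bound sieve gives $O\big(\frac{|h|}{\varphi(|h|)}\frac{z}{\log^2z}\big)$ representations of each $h\ne0$, where $\varphi$ is Euler's function. Since $\sum_{h\le2z}(h/\varphi(h))^2\lesssim z$, we get $\mathrm{En}(m)\lesssim m^3/\log m$. Theorems 3.1 and 3.2 apply.
- **Lacunary blocks.** List the numbers $2^j+l$, $0\le l<j$, in increasing order. The first $N$ modes occupy $O(\sqrt N)$ dyadic blocks of size $O(\sqrt N)$. The Littlewood–Paley inequality gives $\|NW_N\|_{L^q}\lesssim N^{3/4}$. Hence (H) holds with $\beta=2$ for large $q$, and all three theorems apply.

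The last example has no concentration of quadratic forms. The matrix $B_{il}=\int\cos(2\pi y)\phi_i(y)\phi_l(y)$, $i,l\le N=2m$, has norm at most one. Yet

$$\frac1N\sum_{i,l\le N}B_{il}\phi_i(x)\phi_l(x)=\frac{\#\{u\in\Gamma_m:u+1\in\Gamma_m\}}N\cos2\pi x\longrightarrow\cos2\pi x,$$

which is not constant.

## 5 Interpretation via Effective Dimension $d_K$

In [8] the limit $\alpha$ is written as $1+2/d_K$, where $d_K$ is Takhanov's dimension [16], defined through the Kolmogorov widths $w_K(n)$ of $\Phi(\mathcal X)$. For every kernel (4.1), $w_K(n)^2$ lies between $\sum_{i>n}\lambda_i$ and twice this sum. All the examples above therefore have $d_K=2/(\alpha-1)$, and $d_K$ does not decide whether the prediction is correct.

In fact, the prediction fails when $2/(\alpha-1)$ also bounds the metric size of the data.

**Proposition 5.1.** Suppose that, as $r\to0$, the space $\mathcal X$ can be covered by $O(r^{-2/(\alpha-1)})$ balls of radius $r$ in the metric $|\Phi(x)-\Phi(y)|$. Then (i)–(iv) fail.

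*Proof.* Normalize $C=1$. Partition $\mathcal X$ into $O(n)$ cells of squared diameter at most $n^{1-\alpha}/2$. For a small $c>0$, the cells of measure at least $c/n$ carry half of the mass. So, with probability bounded below, $x$ shares a cell with some $x_j$.

Take $\tau=1/4$. On this event, putting weight one on $x_j$ in (A.1) gives $s_n(x)\le n^{1-\alpha}$. But (iii) requires $n^{\alpha-1}s_n(x)\to\tau/\theta=A^\alpha(1-\theta)^{-\alpha}>1$. ∎

This applies to the Laplace kernel on $\mathbb S^{d-1}$ with the uniform measure. Its eigenvalues satisfy $\lambda_i\sim Ci^{-d/(d-1)}$ by [3], and its covering numbers are $O(r^{-2(d-1)})$. The proposition rules out (ii)–(iv) for this kernel. It does not rule out tempered overfitting.

## 6 Open Problems and Future Directions

### 6.1 The Exact Criterion at Zero Ridge

For $a>\alpha-1$ we have proved only that (H) is sufficient. We do not have a necessary and sufficient condition in this regime.

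### 6.2 Necessity from the Averaged Error Alone

Our necessity argument starts from $\hat\kappa_n$ or from the error at a random test point. We do not know whether $\mathbb E\hat{\mathcal E}_n\to\mathcal E_*(\tau)$ for all $\tau$ already forces (F) and (L).

### 6.3 Non-Zero Targets

As in [8], our results concern pure noise. It remains to find the corresponding criterion for the bias term of the eigenlearning formula.

## 7 Conclusion

For power-law spectra, (F) and (L) are exactly the properties of Gaussian design that the predicted transition from benign to tempered overfitting requires. They can be checked from the projection kernels alone, and they hold for many strongly dependent eigenfunction systems. Their quantitative form (H) gives the limit $\alpha$ for interpolation.

## A Basic Identities and Estimates

In all appendices we divide $K$ and $\delta$ by $C$, so that $C=1$.

### A.1 Adding one point

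Completing the square gives, for every $v\in\mathbb R^n$,

$$\delta(1+|v|^2)+\Big|\Phi(x)-\sum_jv_j\Phi(x_j)\Big|^2=s_n(x)+(v-w)^\top(\mathbf K+\delta)(v-w). \tag{A.1}$$

Thus $s_n$ is the minimum of the left side. It is nonincreasing in $n$ and concave in $\delta$, with $\partial_\delta s_n=e_n$ and $\delta e_n\le s_n$.

Adjoin $x$ to the sample as its first point. Block inversion gives

$$(\mathbf K_{n+1}+\delta)^{-1}=\begin{pmatrix}0&0\\0&(\mathbf K_n+\delta)^{-1}\end{pmatrix}+\frac1{s_n}\begin{pmatrix}1\\-w\end{pmatrix}\begin{pmatrix}1\\-w\end{pmatrix}^{\!\top}. \tag{A.2}$$

At a fixed ridge $\delta$, put $m_k=\delta\,\mathbb E\operatorname{tr}(\mathbf K_k+\delta)^{-1}$ and $D_k=\mathbb E\log\det(I+\mathbf K_k/\delta)$. By (A.2), exchangeability and the Schur determinant formula,

$$m_{k+1}-m_k=\mathbb E\frac{\delta e_k}{s_k},\qquad \frac{m_{k+1}}{k+1}=\mathbb E\frac\delta{s_k},\qquad D_{k+1}-D_k=\mathbb E\log\frac{s_k}\delta. \tag{A.3}$$

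Removing a point changes $\delta\operatorname{tr}(\mathbf K+\delta)^{-1}$ by at most one. By the Efron–Stein inequality its variance is at most $n$. In view of (2.3), statement (ii) is therefore equivalent to $m_n/n\to\theta(\tau)$ for all $\tau$. Likewise, (iii) says that $\delta/s_n\to\theta(\tau)$ in probability.

The quantities $m_n$, $D_n$, $\delta/s_n$ and $e_n$ are monotone in $\delta$. Their convergence to continuous limits for all $\tau$ is thus automatically locally uniform in $\tau$. We use this without further comment.

Concavity of $\log\det$, applied in feature space, gives

$$0\le n-m_n\le D_n\le\sum_i\log(1+n\lambda_i/\delta)=n\big(\alpha A\tau^{-1/\alpha}+o(1)\big). \tag{A.4}$$

### A.2 The limiting functions

Differentiating (2.2) gives $\tau\theta'=\theta(1-\theta)/(1+(\alpha-1)\theta)$. Writing $\tau_t=\tau t^{\alpha-1}$, we obtain

$$\frac{d}{d\tau}\frac\tau\theta=\mathcal E_*(\tau),\qquad \frac d{dt}\big[t\theta(\tau_t)\big]=\mathcal E_*(\tau_t)\theta(\tau_t), \tag{A.5}$$

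$$F(\tau):=\int_\tau^\infty\frac{1-\theta(u)}u\,du=-\log\theta+(\alpha-1)(1-\theta),\qquad \frac d{dt}\big[tF(\tau_t)\big]_{t=1}=-\log\theta. \tag{A.6}$$

### A.3 Changing the spectral profile

A *profile* is a bounded, piecewise continuous function $h$ on $(0,\infty)$ with $h(t)=O(t^{-\alpha})$ as $t\to\infty$. For an array $c=(c_{N,i})$ define

$$W^c_N(x,y)=\frac1N\sum_ic_{N,i}\phi_i(x)\phi_i(y),\qquad [c]=\limsup_N\Big\{\frac1N\sum_i|c_{N,i}|+\Big(\frac1N\sum_ic_{N,i}^2\Big)^{1/2}\Big\}.$$

Call an array with $[c]<\infty$ *good* if $W_N^c$ satisfies (L) and $W_N^c(x,x)-N^{-1}\sum_ic_{N,i}\to0$ in $L^1$. We identify a profile $h$ with the array $h(i/N)$, so that $[h]=\|h\|_{L^1}+\|h\|_{L^2}$. Statement (i) says that $\mathbf 1_{(0,1]}$ is good.

**Lemma A.1.** Good arrays form a linear space that is closed under the seminorm $[\cdot]$. If either $\mathbf 1_{(0,1]}$ or $h_0(t)=1/(1+t^\alpha)$ is good, then every profile is good.

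*Proof.* Condition (L) is equivalent to $N\iint(|W_N^c|-\varepsilon)_+^2\to0$ for all $\varepsilon>0$. The first claim follows from

$$(|u+v|-2\varepsilon)_+\le(|u|-\varepsilon)_++(|v|-\varepsilon)_+,$$

together with $N\iint(W_N^c)^2=N^{-1}\sum_i c_{N,i}^2$ and $\int|W_N^c(x,x)|\le N^{-1}\sum_i|c_{N,i}|$.

If $h$ is good and $b>0$, the array $h(i/\lfloor bN\rfloor)$ is good and lies at distance zero from $h(\cdot/b)$. So dilations of $h$ are good. It remains to see that the dilations of either function span a dense subspace of $L^1\cap L^2$.

For the indicator, this is the density of step functions. For $h_0$, suppose that $u\in L^\infty+L^2$ satisfies $\int u(t)(s+t^\alpha)^{-1}dt=0$ for all $s>0$. After the substitution $v=t^\alpha$, uniqueness of the Stieltjes transform gives $u=0$. The Hahn–Banach theorem finishes the proof. ∎

### A.4 Whitening

Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $\hat\Lambda=n^{-1}\sum_j\Phi(x_j)\Phi(x_j)^\top$. For $N>0$ set

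$$\nu=N^{-\alpha},\qquad \ell_i=\frac{\lambda_i}{\lambda_i+\nu},\qquad L=\operatorname{diag}(\ell_i),\qquad \psi(x)=(\sqrt{\ell_i}\phi_i(x))_i,$$

and let $\Delta=n^{-1}\sum_j\psi(x_j)\psi(x_j)^\top-L$. Then $\Delta$ is trace class, $\mathbb E\Delta=0$, and

$$I+\Delta=(\Lambda+\nu)^{-1/2}(\hat\Lambda+\nu)(\Lambda+\nu)^{-1/2}. \tag{A.7}$$

Also $\sum_i\ell_i\lesssim N$ for all $N>0$, and $\sum_i\ell_i\sim AN$ as $N\to\infty$.

### A.5 Moment inequalities

For martingale differences $d_j$, the Burkholder–Rosenthal inequality [4] states that

$$\mathbb E\Big(\sum d_j\Big)^4\le c_0\Big[\mathbb E\Big(\sum\mathbb E_{j-1}d_j^2\Big)^2+\sum\mathbb Ed_j^4\Big], \tag{A.8}$$

with $c_0$ absolute.

We also use the matrix Rosenthal inequalities [10, Corollary 7.4]. Let $p\ge2$ be an integer. For independent positive semidefinite matrices $P_j$, and for independent centered symmetric matrices $Y_j$,

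$$\mathbb E\Big\|\sum P_j\Big\|_p^p\lesssim\Big\|\sum\mathbb EP_j\Big\|_p^p+\sum\mathbb E\|P_j\|_p^p, \tag{A.9}$$

$$\mathbb E\Big\|\sum Y_j\Big\|_{2p}^{2p}\lesssim\Big\|\sum\mathbb EY_j^2\Big\|_p^p+\sum\mathbb E\|Y_j\|_{2p}^{2p}. \tag{A.10}$$

The constants depend only on $p$, so both inequalities extend to $\ell^2$ by truncation.

## B Proof of Theorem 3.1: Equivalence of (ii), (iii) and (iv)

### (ii) implies (iii)

We have $D_n/n=\int_\tau^\infty(1-m_n(u)/n)\,du/u$, where $m_n(u)$ is evaluated at ridge $un^{1-\alpha}$. By (A.4), the part of the integral beyond $u_0$ is at most $\alpha Au_0^{-1/\alpha}+o(1)$. Hence (ii) gives $D_n/n\to F(\tau)$.

At the fixed ridge $\delta=\tau n^{1-\alpha}$, it follows that $D_{\lfloor tn\rfloor}/n\to tF(\tau_t)$ for every $t>0$. By (A.3), the increments of $D_k$ are nonincreasing. Squeezing $D_{n+1}-D_n$ between difference quotients and using (A.6), we get

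$$\mathbb E\log(s_n/\delta)\to-\log\theta .$$

Put $Y=\delta/(\theta s_n)$. Then $\mathbb E\log Y\to0$, and $\mathbb EY\to1$ by (A.3). So $\mathbb E[Y-1-\log Y]\to0$, which forces $Y\to1$ in probability.

### (iii) implies (iv)

The function $\tau\mapsto n^{\alpha-1}s_n(x)$ is concave with derivative $e_n(x)$. By (iii), it converges in probability to $\tau/\theta(\tau)$ at each $\tau$. Difference quotients and (A.5) give (iv).

### (iv) implies (ii)

Fix $\delta=\tau n^{1-\alpha}$ and an integer $T>1$. For sample size $k$, this ridge has parameter $\tau_{k/n}$. Both $\delta e_k/s_k$ and $\delta/s_k$ lie in $[0,1]$. Thus (iv) and (A.3) give, uniformly for $n\le k<Tn$,

$$m_{k+1}-m_k=\mathcal E_*(\tau_{k/n})\frac{m_{k+1}}{k+1}+o(1).$$

By (A.5), the sequence $k\theta(\tau_{k/n})$ satisfies the same relation. Let $z_k=m_k-k\theta(\tau_{k/n})$. Since $1\le\mathcal E_*\le\alpha$, we obtain $|z_k|\le\frac k{k+1}|z_{k+1}|+o(1)$. Therefore

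$$\limsup_n\frac{|z_n|}n\le\limsup_n\frac{|z_{Tn}|}{Tn}\le\alpha A\tau_T^{-1/\alpha}+1-\theta(\tau_T),$$

where the last step uses (A.4). The right side tends to zero as $T\to\infty$. ∎

## C Proof of Theorem 3.1: Necessity of (F) and (L)

Assume (ii)–(iv).

**Step 1: all weights are small.** Fix $\tau,\varepsilon>0$, and let $n'=\lfloor(1-\eta)n\rfloor$. Apply (A.1) with $v$ equal to the optimal weights for the first $n'$ points, padded with zeros. By (iii),

$$\sum_{j>n'}w_j(x)^2\le\frac{s_{n'}-s_n}\delta\longrightarrow\frac1{\theta(\tau_{1-\eta})}-\frac1{\theta(\tau)}\quad\text{in probability.}$$

Choose $\eta$ so that this limit is below $\varepsilon^2$. Then $\mathbb P(\max_{j>n'}|w_j|>\varepsilon)\to0$. By exchangeability and a union bound over $\lceil1/\eta\rceil$ blocks, $\max_j|w_j(x)|\to0$ in probability.

Let $H=\mathbf K(\mathbf K+\delta)^{-1}$. Using (A.2) with $x_1$ as the added point, we conclude that

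$$H_{11}\to1-\theta(\tau),\qquad \max_{j\ne1}|H_{1j}|\to0\qquad\text{in probability.} \tag{C.1}$$

**Step 2: comparison with a deterministic kernel.** Fix an integer $M\ge1$ and let $N\to\infty$. Use the notation of Section A.4 with $n=MN$ and $\delta=n\nu$, so that $\tau=M^\alpha$. Write $o_M(1)$ for a quantity that vanishes under $\lim_{M\to\infty}\limsup_{N\to\infty}$.

By (A.7) and the limit $D_n/n\to F(\tau)$ from Appendix B,

$$\frac1N\mathbb E\big[\operatorname{tr}\Delta-\log\det(I+\Delta)\big]=\frac1N\Big[\sum_i\log(1+\lambda_i/\nu)-D_n\Big]\to\alpha A-MF(M^\alpha).$$

This is $o_M(1)$, by (A.6) and the relation $M(1-\theta)=A\theta^{1/\alpha}$.

Let $d_1\ge d_2\ge\dots$ be the eigenvalues of the negative part of $\Delta$. Since $\Delta\succeq-L$, we have $d_i\le\ell_i$. The function $u-\log(1+u)$ is nonnegative, and it is at least $u^2/2$ on $(-1,0]$. Hence $\mathbb E\sum d_i^2=o_M(1)N$. For each fixed $T$,

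$$\mathbb E\sum_id_i\le\Big(TN\,\mathbb E\sum_id_i^2\Big)^{1/2}+\sum_{i>TN}\ell_i\le N\big(o_M(1)+O(T^{1-\alpha})\big).$$

Because $\mathbb E\operatorname{tr}\Delta=0$ and $T$ is arbitrary, $\mathbb E\|\Delta\|_1=2\mathbb E\sum d_i=o_M(1)N$.

Put $g(x,y)=\langle\psi(x),\psi(y)\rangle$. This kernel does not depend on $M$. Let $\Psi$ have rows $\psi(x_j)/\sqrt n$, and let $G=\Psi\Psi^\top=(g(x_i,x_j)/n)_{i,j}$. For $V=\Psi(I+\Delta)^{-1/2}$, (A.7) gives $VV^\top=H$, so $\|V\|\le1$. Also $G-H=V\Delta V^\top$. Thus

$$\mathbb E\|G-H\|_1=o_M(1)N. \tag{C.2}$$

**Step 3: the diagonal.** The trace norm dominates the sum of the absolute diagonal entries. So (C.2) gives $\mathbb E|g(x_1,x_1)/N-MH_{11}|=o_M(1)$. By (C.1) and boundedness, $MH_{11}\to A\theta(M^\alpha)^{1/\alpha}$ in $L^1$. Letting $M\to\infty$, we obtain

$$\int|g(x,x)/N-A|\to0. \tag{C.3}$$

**Step 4: off the diagonal.** Let $\Omega=\{x:g(x,x)\le2AN\}$ and $\tilde g=g\mathbf 1_{\Omega\times\Omega}$. Since $\int g(x,y)^2d\mu(y)\le g(x,x)$, (C.3) implies $\iint(g-\tilde g)^2=o(N)$.

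Define $\tilde G$ and $\tilde H$ by setting to zero the rows and columns with $x_j\notin\Omega$. Sorting the terms of $\operatorname{tr}\tilde G^3$ by the number of distinct indices gives

$$\mathbb E\operatorname{tr}\tilde G^3\le\operatorname{tr}L^3+3\frac{2AN}n\operatorname{tr}L^2+n\Big(\frac{2AN}n\Big)^3\lesssim N .$$

Also $\mathbb E\operatorname{tr}\tilde H^3\le\mathbb E\operatorname{tr}H\lesssim N$ by (A.4). Both bounds are uniform in $M$. For $Y=\tilde G-\tilde H$, Cauchy–Schwarz and (C.2) now give

$$\mathbb E\|Y\|_2^2\le(\mathbb E\|Y\|_1)^{1/2}(\mathbb E\|Y\|_3^3)^{1/2}=o_M(1)N.$$

Let $J_N=\iint\tilde g^2\mathbf 1\{|\tilde g|>\varepsilon N\}$. Then

$$\frac{n-1}{n^2}J_N=\mathbb E\sum_{j\ne1}\tilde G_{1j}^2\mathbf 1\{|\tilde G_{1j}|>\varepsilon/M\}.$$

On the event $\max_{j\ne1}|H_{1j}|\le\varepsilon/(2M)$, the sum is at most $4\sum_jY_{1j}^2$. The complementary event has vanishing probability by (C.1).

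The sum also has a bounded second moment. Indeed, given $x_1$, its terms are independent, each is at most $(2A/M)^2$, and their total mean is at most $2A/M$. So the complementary event contributes $o(1)$, and

$$\frac{n-1}{n^2}J_N\le\frac4n\mathbb E\|Y\|_2^2+o(1).$$

Thus $J_N/N=o_M(1)$. Since $J_N$ does not depend on $M$, we get $J_N=o(N)$.

Together with (C.3), this shows that the array $(\ell_i)$ is good. It lies at distance zero from $h_0$, so Lemma A.1 gives (i). ∎

## D Proof of Theorem 3.1: Sufficiency of (F) and (L)

Assume (i). By Lemma A.1, every profile is good. We prove that $m_n/n\to\theta(\tau)$.

**Step 1: reduction to a bounded profile.** Fix $\eta\in(0,1)$. Let $h(t)=t^{-\alpha}\mathbf 1\{\eta<t\le1/\eta\}$ and $\mathbf K^h=(W_n^h(x_i,x_j))_{i,j}$.

On positive semidefinite $n\times n$ matrices, the functional $B\mapsto\frac\tau n\operatorname{tr}(B+\tau)^{-1}$ changes by at most $\operatorname{rank}(B-B')/n$ when $B$ is replaced by $B'$. It also changes by at most $\|B-B'\|_1/(n\tau)$. Use the first bound for the modes $i\le\eta n$ and the second for the others. This gives

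$$\Big|\frac{m_n}n-\frac\tau n\mathbb E\operatorname{tr}(\mathbf K^h+\tau)^{-1}\Big|\le\eta+\frac{\eta^{\alpha-1}}{(\alpha-1)\tau}+o(1).$$

It suffices to show that $\frac\tau n\mathbb E\operatorname{tr}(\mathbf K^h+\tau)^{-1}$ converges to the unique $\vartheta\in(0,1]$ satisfying

$$1-\vartheta=\int_0^\infty\frac{\vartheta h(t)}{\tau+\vartheta h(t)}\,dt, \tag{D.1}$$

because $\vartheta\to\theta(\tau)$ as $\eta\to0$.

**Step 2: reduction to large $\tau$.** The expected spectral distributions of $\mathbf K^h$ have bounded means, so they are tight. For any subsequential limit $\rho$, the function $\vartheta_\rho(\tau)=\int\frac\tau{\sigma+\tau}d\rho(\sigma)$ is positive and real analytic on $(0,\infty)$. With $\vartheta=\vartheta_\rho(\tau)$, both sides of (D.1) are real analytic in $\tau$. If they agree for large $\tau$, they agree for all $\tau>0$.

We may therefore assume that

$$b=(2\|h\|_{L^1}+\|h\|_{L^\infty})/\tau$$

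is smaller than an absolute constant to be chosen below.

**Step 3: notation and two inequalities.** Consider the finite-dimensional vector $a_0(x)=(n\tau)^{-1/2}(\sqrt{h(i/n)}\phi_i(x))_{i\le n/\eta}$. Since $h$ is good, $|a_0|^2\to\|h\|_{L^1}/\tau$ in $L^1$. Put $a=a_0\mathbf 1\{|a_0|^2\le b\}$.

Replacing $a_0$ by $a$ changes the Gram matrix $\mathbf K^h/\tau$ by a matrix of expected rank $o(n)$. The matrices $S_0=n\int a_0a_0^\top=\operatorname{diag}(h(i/n))/\tau$ and $S=n\int aa^\top$ satisfy

$$0\preceq S\preceq S_0\preceq bI,\qquad \|S_0-S\|_2^2\le b\operatorname{tr}(S_0-S)=o(n).$$

For $u\in L^2(\mu)$, the bound $u(x)u(y)\le(u(x)^2+u(y)^2)/2$ gives

$$\Big\|n\int u\,aa^\top\Big\|_2^2=n^2\iint u(x)u(y)\langle a(x),a(y)\rangle^2\le nb^2\int u^2. \tag{D.2}$$

For symmetric $B$ with $\|B\|\le1$, we also have

$$\int(a(x)^\top Ba(x))^2\le\frac{b^2}n\|B\|_2^2,\qquad n\iint(a(x)^\top Ba(y))^4\le\frac{b^4}n\|B\|_2^2. \tag{D.3}$$

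The first inequality is dual to (D.2). The second follows from $|a(x)^\top Ba(y)|\le b$ and $\iint(a(x)^\top Ba(y))^2=n^{-2}\operatorname{tr}(BSBS)$.

Write $a_j=a(x_j)$ and define

$$R=\Big(I+\sum_{j\le n}a_ja_j^\top\Big)^{-1},\qquad R_0=(I+\vartheta S_0)^{-1},\qquad r(x,y)=a(x)^\top Ra(y).$$

Define $r_0$ from $R_0$ in the same way. A subscript $-j$ means that $a_j$ is omitted, and we abbreviate $R'=R_{-n}$ and $r'=r_{-n}$. The Sherman–Morrison formula gives

$$|r(x,y)-r_{-j}(x,y)|\le|r_{-j}(x,x_j)\,r_{-j}(x_j,y)|. \tag{D.4}$$

Let $\zeta=1/\vartheta-1$. The kernel $r_0$ is a truncation of $W_n^{h_1}$, where $h_1=h/(\tau+\vartheta h)$, and $\int h_1=\zeta$ by (D.1). Since $h_1$ is good and $|r_0|\le b$,

$$\int(r_0(x,x)-\zeta)^2\to0,\qquad n\iint r_0^4\to0. \tag{D.5}$$

With $x,y$ fresh independent inputs, we estimate the three bounded sequences

$$U=\big(\mathbb E(r(x,x)-\zeta)^2\big)^{1/2},\qquad Q=\big(n\,\mathbb E\,r(x,y)^4\big)^{1/2},\qquad Z=n^{-1/2}\|\mathbb ER-R_0\|_2 .$$

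As $\|R-R'\|_2\le1$, (D.3) shows that replacing $R$ by $R'$ changes each of them by $o(1)$.

**Step 4: the diagonal.** By Efron–Stein and (D.4), the variance of $r(x,x)$ over the sample, averaged over $x$, is at most $n\mathbb E\,r'(x,y)^4=Q^2+o(1)$. Its mean over the sample is controlled by (D.3) and (D.5). Hence

$$U\le Q+bZ+o(1). \tag{D.6}$$

**Step 5: the mean resolvent.** Take expectations in $I=R+\sum_ja_ja_j^\top R$ and apply Sherman–Morrison:

$$I=\mathbb ER+\mathbb E\Big[\Big(n\int\frac{a(x)a(x)^\top}{1+r'(x,x)}\Big)R'\Big].$$

Write $1/(1+r'(x,x))=\vartheta+u(x)$, so that $|u(x)|\le|r'(x,x)-\zeta|$. Then

$$I-(I+\vartheta S_0)\mathbb ER=\vartheta(S\,\mathbb ER'-S_0\mathbb ER)+\mathbb E\Big[\Big(n\int u\,aa^\top\Big)R'\Big].$$

The first term on the right has Hilbert–Schmidt norm $o(\sqrt n)$. The second is bounded by (D.2). Multiplying by $R_0$ gives

$$Z\le bU+o(1). \tag{D.7}$$

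**Step 6: the fourth moment.** Fix $x,y$, and let $\bar r(x,y)$ be the mean of $r(x,y)$ over the sample. Let $\mathbb E_j$ denote conditioning on $x_1,\dots,x_j$. The martingale differences of $r-\bar r$ are $d_j=(\mathbb E_j-\mathbb E_{j-1})(r-r_{-j})$. By (D.4) and the inequalities of Jensen and Minkowski,

$$\mathbb E\Big(\sum_j\mathbb E_{j-1}d_j^2\Big)^2\le\mathbb E\Big(n\int r'(x,z)^2r'(z,y)^2d\mu(z)\Big)^2,$$

$$\sum_j\mathbb Ed_j^4\le16n\,\mathbb E\int r'(x,z)^4r'(z,y)^4d\mu(z).$$

The symmetric nonnegative kernel $nr'(x,z)^2$ has row integrals $a(x)^\top R'SR'a(x)\le b^2$. By Schur's test, it has norm at most $b^2$ on $L^2(\mu)$. Also $n\int r'(x,z)^4d\mu(x)\le b^4$.

Integrate both displays over $x,y$, multiply by $n$, and apply (A.8). The result is

$$n\,\mathbb E(r-\bar r)^4\le17c_0b^4Q^2+o(1).$$

By (D.3), $n\iint(\bar r-r_0)^4\le b^4Z^2$. Together with (D.5), the triangle inequality in $L^4$ gives

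$$Q^{1/2}\le(17c_0)^{1/4}b\,Q^{1/2}+bZ^{1/2}+o(1). \tag{D.8}$$

**Step 7: closing the system.** For $b\le1/2$, (D.6) and (D.7) give $U\le2Q+o(1)$ and $Z\le Q+o(1)$. If also $((17c_0)^{1/4}+1)b<1$, then (D.8) forces $Q\to0$. Hence $U\to0$.

The $j$-th diagonal entry of $\big(I+(\langle a_i,a_l\rangle)_{i,l}\big)^{-1}$ is $1/(1+r_{-j}(x_j,x_j))$. Its expectation therefore tends to $1/(1+\zeta)=\vartheta$, as required in Step 1. This completes the proof of Theorem 3.1. ∎

## E Proof of Theorem 3.2

Let $p=q/2$. This is an integer with $p>2\alpha-1$, so $p\ge2$. Define

$$P=\delta(n\hat\Lambda+\delta)^{-1},\qquad \Sigma=\Lambda^{1/2}P\Lambda^{1/2}.$$

Then $s_n(x)=\delta+\langle\Phi(x),P\Phi(x)\rangle$.

**Lemma E.1.** Under (M), $\mathbb E\|\Sigma\|_2^2\lesssim n^{1-2\alpha}$ for each fixed $\tau>0$.

*Proof.* Let $\nu=N^{-\alpha}\ge\delta/n$, so that $N\lesssim n$, and use the notation of Section A.4. Summation by parts gives $|\psi(x)|^2=\sum_m(\ell_m-\ell_{m+1})\,mW_m(x,x)$. By (M), this function has $L^q$ norm $O(N)$.

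For a unit vector $v$ we have $\int\langle v,\psi\rangle^2\le1$. Jensen's inequality then gives $(\int|\psi|^2\langle v,\psi\rangle^2)^p\le\int|\psi|^{2p}\langle v,\psi\rangle^2$. Summing over an eigenbasis of $\int|\psi|^2\psi\psi^\top$ yields

$$\Big\|\int|\psi|^2\psi\psi^\top\Big\|_p^p\le\int|\psi|^{2p+2}\lesssim N^{p+1}.$$

Hence, by (A.10),

$$\mathbb E\|\Delta\|_q^q\lesssim n^{-p}N^{p+1}+n^{1-q}N^q\lesssim n^{-p}N^{p+1}.$$

Since $P\preceq\nu(\hat\Lambda+\nu)^{-1}$, (A.7) gives $\Sigma\preceq\nu L^{1/2}(I+\Delta)^{-1}L^{1/2}$. So the number of eigenvalues of $\Sigma$ above $2\nu$ is at most the number of eigenvalues of $\Delta$ below $-1/2$. The latter is at most $2^q\|\Delta\|_q^q$. Using also $\Sigma\preceq\Lambda$, we obtain

$$\mathbb E\|\Sigma\|_2^2\lesssim\sum_i\min(\lambda_i,2\delta/n)^2+n^{-p}\int_{\delta/n}^\infty\nu^{1-(p+1)/\alpha}d\nu\lesssim n^{1-2\alpha}.$$

The integral converges because $p+1>2\alpha$. ∎

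Now fix $\tau>0$, and split $\Phi=\Phi_{\le m}+\Phi_{>m}$ at $m=\lfloor\eta n\rfloor$. Then

$$e_n(x)\le\frac{s_n(x)}\delta\le1+\frac2\delta\langle\Phi_{\le m}(x),P\Phi_{\le m}(x)\rangle+\frac2\delta|\Phi_{>m}(x)|^2 .$$

By Lemma E.1, the middle term has expectation

$$\frac2\delta\,\mathbb E\sum_{i\le m}\Sigma_{ii}\le\frac{2\sqrt m}{\delta}\,\mathbb E\|\Sigma\|_2\lesssim\sqrt\eta .$$

For fixed $\eta$, the last term is bounded in $L^q$, by (M) and summation by parts. Since $\eta$ is arbitrary, $e_n(x)$ is uniformly integrable. The convergence in Theorem 3.1(iv) therefore holds in $L^1$.

Finally, $e_n\ge1$ is nonincreasing in $\tau$, and $\mathcal E_*$ is continuous with $\mathcal E_*(\infty)=1$. A finite grid of values of $\tau$ gives the uniform statement. ∎

## F Proof of Theorem 3.3

Condition (H) implies (F) and (M). It also implies (L), because $N\iint W_N^2\mathbf 1_{|W_N|>\varepsilon}\lesssim\varepsilon^{2-q}N^{1-\beta}$. Passing to subsequences, we may assume $\tau_n\to\tau\in[0,\infty]$. For $\tau>0$, both limits follow from Theorems 3.1 and 3.2 and monotonicity. It remains to prove invertibility and to treat $\tau=0$.

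Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $n^{\alpha-1}\mathbf K$, and let $p=q/2$.

**Step 1: counting small eigenvalues.** For $N\ge n$, let $\mathbf W=(W_N(x_i,x_j))_{i,j}$ and let $O$ be its off-diagonal part. Let $O'=(W_N(x_i,y_j))_{i,j\le n}$, where $(y_j)$ is an independent sample.

For a uniformly random subset $\mathcal S\subset\{1,\dots,n\}$, the matrix $O$ is four times the average of its restriction to $\mathcal S\times\mathcal S^c$. Each such restriction is distributed as a submatrix of $O'$. Thus $\mathbb E\|O\|_q^q\le4^q\,\mathbb E\|O'\|_q^q$.

Given $(x_i)$, the columns $c_j$ of $O'$ are independent, with $\mathbb E\,c_jc_j^\top=\mathbf W/N$. By (A.9),

$$\mathbb E\|O'\|_q^q=\mathbb E\Big\|\sum_jc_jc_j^\top\Big\|_p^p\lesssim(n/N)^p\,\mathbb E\|\mathbf W\|_p^p+n\,\mathbb E|c_1|^{2p}.$$

The nonzero eigenvalues of $\mathbf W$ are those of $N^{-1}\sum_j(\phi_i(x_j)\phi_l(x_j))_{i,l\le N}$, whose mean is $(n/N)I_N$. So (A.9) gives $\mathbb E\|\mathbf W\|_p^p\lesssim N(n/N)^p+n\lesssim n$. The scalar case of (A.9), applied given $y_1$, gives $\mathbb E|c_1|^{2p}\lesssim(n/N)^p+nN^{-\beta}$. The diagonal of $\mathbf W-I$ contributes $O(nN^{-\beta})$ by (H). Altogether,

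$$\mathbb E\|\mathbf W-I\|_q^q\lesssim n(n/N)^p+n^2N^{-\beta}.$$

For some $c>0$ we have $\mathbf K\succeq N\lambda_N\mathbf W\succeq2cN^{1-\alpha}\mathbf W$. At most $2^q\|\mathbf W-I\|_q^q$ eigenvalues of $\mathbf W$ lie below $1/2$. Take $N=2^ln$, and put $t_l=c2^{-l(\alpha-1)}$ and $Z_l=\#\{j:\sigma_j<t_l\}$. Then

$$\mathbb EZ_l\lesssim n2^{-lp}+n^{2-\beta}2^{-l\beta}. \tag{F.1}$$

**Step 2: negative moments.** The assumptions on $p$ and $\beta$ allow us to choose $\xi$ with

$$\max\{2/\beta,\,1+1/p\}<\xi<1+\frac1{2\alpha-2}.$$

Let $l_*=\lceil(\xi-1)\log_2n\rceil$. By (F.1), $Z_{l_*}=0$ with probability tending to one. On that event $\mathbf K$ is invertible, and for fixed $l_0$,

$$\frac1n\sum_{\sigma_j<t_{l_0}}\sigma_j^{-2}\le\frac1n\sum_{l_0\le l<l_*}Z_l\,t_{l+1}^{-2}.$$

Up to a constant, the expectation of the right side is at most

$$\sum_{l\ge l_0}2^{-l(p-2\alpha+2)}+(\log n)\max\big\{n^{1-\beta},\ n^{1-\beta\xi+(2\alpha-2)(\xi-1)}\big\}.$$

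The second term tends to zero because $\beta>1$, $\beta\xi>2$ and $(2\alpha-2)(\xi-1)<1$. The first tends to zero as $l_0\to\infty$. Thus $\omega_n(t)=n^{-1}\sum_{\sigma_j<t}\sigma_j^{-2}$ satisfies

$$\lim_{t\to0}\limsup_n\mathbb P(\omega_n(t)>\varepsilon)=0\quad\text{for every }\varepsilon>0. \tag{F.2}$$

**Step 3: passing to zero ridge.** Work on the event that $\mathbf K$ is invertible. Let $u_j$ be orthonormal eigenvectors of $n^\alpha\hat\Lambda$ with eigenvalues $\sigma_j$, and put $\gamma_j=n^{\alpha-1}\langle u_j,\Lambda u_j\rangle$. As functions of $\tau$,

$$\hat{\mathcal E}_n(\tau)-1=\sum_j\frac{\gamma_j\sigma_j}{(\sigma_j+\tau)^2},\qquad \frac{n^{-\alpha}}{\hat\kappa_n(\tau)}=\frac1n\sum_j\frac1{\sigma_j+\tau}.$$

Let $\Pi$ be the projection onto the span of the $u_j$ with $\sigma_j<1$. With $P$ and $\Sigma$ evaluated at $\tau=1$, we have $\Pi\preceq2P$. Hence

$$\sum_{\sigma_j<1}\langle u_j,\Lambda u_j\rangle^2\le\|\Pi\Lambda\Pi\|_2^2=\|\Lambda^{1/2}\Pi\Lambda^{1/2}\|_2^2\le4\|\Sigma\|_2^2 .$$

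By Lemma E.1, $B_n=n\sum_{\sigma_j<1}\gamma_j^2$ is bounded in probability.

For $0<t<1$, split both sums at $\sigma_j=t$. Applying Cauchy–Schwarz to the small eigenvalues in the first sum, we obtain

$$\hat{\mathcal E}_n(t^2)\le\hat{\mathcal E}_n(0)\le(1+t)^2\hat{\mathcal E}_n(t^2)+\big(B_n\omega_n(t)\big)^{1/2},$$

$$\frac{n^{-\alpha}}{\hat\kappa_n(t^2)}\le\frac{n^{-\alpha}}{\hat\kappa_n(0)}\le(1+t)\frac{n^{-\alpha}}{\hat\kappa_n(t^2)}+\omega_n(t).$$

Let $n\to\infty$ and then $t\to0$, using (F.2) and Theorems 3.1 and 3.2. By (2.2), $\mathcal E_*(t^2)\to\alpha$ and $\theta(t^2)/t^2\to A^{-\alpha}$. Therefore $\hat{\mathcal E}_n(0)\to\alpha$ and $n^\alpha\hat\kappa_n(0)\to A^\alpha$ in probability. By monotonicity, the same limits hold along every sequence $\tau_n\to0$. ∎
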